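# Relaxation Methods for Semi-Definite Systems: Sharp Conditions and Sharp Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kahan proved that non-stationary relaxation solves a consistent Hermitian positive semi-definite system if every $L$ consecutive directions span the space and the factors $1+\delta_n$ satisfy $|\delta_n|\le d<1$. Here the bounds on the factors, and on the length of a spanning round, may deteriorate from round to round. One condition on these bounds is shown to be sufficient for convergence on all such systems, and also necessary when rounds of four steps are permitted. For cyclic over-relaxation with factor $\omega_k\in(0,2)$ in sweep $k$, the exact condition is that $\sum_{i\le k}\omega_i(2-\omega_i)$ outgrow every multiple of $\log(2+\sum_{i\le k}\omega_i)$.

Under Kahan's own hypotheses, for coordinate relaxation on singular unit-diagonal matrices of rank $R$, the worst ratio of path length to initial distance from the solutions is $(1-d)^{-R}L^{(R-1)/2}$, up to factors depending only on the order of the matrix. The same expression governs the worst magnification of an inconsistency.

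---

Let $A$ be a Hermitian positive semi-definite matrix of order $N$ and rank $R\ge1$. A relaxation method for $Ay=c$ takes its directions $q_n$ from a finite spanning set $\{f_1,\dots,f_M\}$. We suppose $f_j^*Af_j>0$ and scale so that $f_j^*Af_j=1$. For $n=0,1,2,\dots$ the method computes

$$r_n=c-Ay_n,\qquad \eta_n=q_n^*r_n,\qquad \xi_n=(1+\delta_n)\eta_n,\qquad y_{n+1}=y_n+\xi_nq_n .$$

The numbers $\delta_n$ may be complex. Keller (1965) studied stationary iterations for singular $A$. Kahan (1966) showed that $y_n$ converges geometrically to a solution, if one exists, provided that

$$\text{every }L\text{ consecutive }q_n\text{ span the space, and }|\delta_n|\le d<1. \tag{K}$$

He remarked that this does not fully extend the theory of Ostrowski (1954) and Schechter (1959) for definite matrices, and that his constants are discontinuous in $A$. This paper takes up both remarks.

The closest later result on the first is due to Güntürk and Thao (2023), and was extended to polyhedral cones by Bauschke and Tung (2026). In finite dimensions it says that relaxed projections onto finitely many subspaces have summable steps in any order, if the factors stay in a compact part of $(0,2)$. Thus $L$ is dispensable while $d$ is fixed. We let both restrictions lapse together and find exactly how fast they may do so.

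The answer differs from the definite case. There, cyclic over-relaxation converges whenever $\sum\omega_k(2-\omega_k)=\infty$, a criterion going back to Ostrowski. For semi-definite systems, factors eventually equal to $2-B/k$ can fail however large $B$ is, while $2-(\log\log k)/k$ always succeeds.

As to the second remark, bounds independent of the condition number are known for Richardson's iteration, whose steps commute with $A$; see Gupta, Balakrishnan and Ramdas (2021) and Dereziński, Nakatsukasa and Rebrova (2026). The estimates of Higham and Knight (1993) concern stationary iterations. The sharp Kaczmarz rates of Yu and Diakonikolas (2026) measure, in our notation, the energy semi-norm, which ignores drift along the null space. The constants of Güntürk and Thao depend on angles determined by $A$. We find the exact order, in $L$ and $d$, of the best constant valid for all singular unit-diagonal matrices of given order and rank.

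There are four numbered sections. Section 1 collects estimates for partial projections taken in any order. Section 2 derives the convergence conditions (Theorems 1 and 2). Section 3 returns to (K) and obtains bounds for consistent and inconsistent systems whose constants do not depend on $A$ (Theorem 3). Section 4 constructs the examples which prove all three theorems sharp. Norms are Euclidean throughout.

## 1.) Partial Projections in Any Order

Suppose $Ay=c$, and put $x_n=A^{1/2}(y-y_n)$ and $p_n=A^{1/2}q_n$. The $p_n$ are unit vectors from a finite set, and

$$\eta_n=p_n^*x_n,\qquad x_{n+1}=x_n-\xi_np_n,\qquad \|x_n\|^2-\|x_{n+1}\|^2=(1-|\delta_n|^2)|\eta_n|^2. \tag{1}$$

A *run* is a finite succession of steps; write $x$ and $x'$ for its first and last vectors. Estimates (2) and (3) below follow the method of Meshulam (1996) and of Güntürk and Thao. They are proved here because we need their dependence on the bound for $|\delta_n|$.

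Let $s\in(0,1]$ be the least non-zero distance from one of the vectors $A^{1/2}f_j$ to the span of a subset of them, and put $\kappa=(5/s)^{2R}$. Consider a run with all $|\delta_n|\le1$. Let $n_1<\dots<n_r$ be the steps at which the span of the $p_n$ used so far grows. Call the successive spans $0=Y_0\subset\dots\subset Y_r=Y$, and put $b_i=\|P_{Y_i}x\|$, where $P$ denotes orthogonal projection.

The steps before $n_i$ change only the component in $Y_{i-1}$, and do not lengthen it. Hence $\|x_{n_i}-x\|\le2b_{i-1}$ and $|p_{n_i}^*x|\le|\eta_{n_i}|+2b_{i-1}$. The part of $p_{n_i}$ orthogonal to $Y_{i-1}$ has length at least $s$, so

$$b_i\le b_{i-1}+\frac{|\eta_{n_i}|+3b_{i-1}}{s}\le\frac{|\eta_{n_i}|+4b_{i-1}}{s}.$$

By induction $b_r^2\le\kappa\max|\eta_n|^2$. Together with (1) this gives

$$\|P_Yx'\|\le\Bigl(1-\frac{\varepsilon}{2\kappa}\Bigr)\|P_Yx\|\qquad\text{if all }|\delta_n|\le1-\varepsilon. \tag{2}$$

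Next we claim that

$$\sum|\xi_n|\le(6\kappa/\beta)^{r}\,\|P_Yx\|\qquad\text{if all }|\delta_n|\le1-\beta. \tag{3}$$

This is trivial for $r=0$. For $r>0$, cut the run into successive shortest pieces that span $Y$, and a remainder that does not. A piece without its last step spans a smaller space. By induction, each piece and the remainder contributes at most $(6\kappa/\beta)^{r-1}+2$ times the norm of the $Y$-component at its start. By (2) these norms sum to at most $(2\kappa/\beta)\|P_Yx\|$, and (3) follows.

Factors near $0$ are much less harmful than factors near $2$. To separate them, say that a step has **margin** $\beta\in(0,1]$ if

$$1+\delta_n=t_n(1+\delta_n')\qquad\text{for some }0\le t_n\le1,\quad|\delta_n'|\le1-\beta .$$

For a real factor this means $0\le1+\delta_n\le2-\beta$. A step with a margin has $|\delta_n|\le1$, and also has every smaller margin.

When everything else is fixed, $x'$ and all the $\xi_m$ are affine functions of any one $t_n$. So $\|x'\|$ and $\sum|\xi_m|$ are convex in each $t_n$, and in bounding either we may suppose $t_n$ is $0$ or $1$. In the first case the step disappears, and in the second $|\delta_n|\le1-\beta$. Therefore

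$$\sum|\xi_n|\le(6\kappa/\beta)^R\|x\|\qquad\text{if all steps have margin }\beta. \tag{4}$$

Suppose instead that all steps have margin $\varepsilon$, and that the directions of those with $|\delta_n|\le1-\varepsilon$ span the space. Apply the same device to the other steps only. Now $Y$ is the range of $A$, which contains $x$, and (2) gives

$$\|x'\|\le e^{-\varepsilon/(2\kappa)}\|x\|. \tag{5}$$

## 2.) The Condition for Convergence

For $k=1,2,\dots$ let $0<\varepsilon_k\le\beta_k\le1$, and let $L_k$ be a positive integer or $\infty$. No regularity is assumed of these sequences. Call an iteration **admissible** if its steps fall into consecutive finite *rounds* such that, in round $k$,

1. there are at most $L_k$ steps;
2. every step has margin $\beta_k$;
3. the directions of the steps with $|\delta_n|\le1-\varepsilon_k$ span the space.

Directions and factors may be chosen adaptively. Define

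$$S_k=\varepsilon_1+\dots+\varepsilon_k,\qquad H_k=\max\Bigl\{h\in\{1,2,\dots\}:\sum_{i\le k,\ \beta_i\le1/h}L_i\ \ge h\Bigr\}.$$

For real factors, $H_k$ is the largest $h$ for which the first $k$ rounds have room for $h$ factors within $1/h$ of $2$. It is finite and non-decreasing in $k$. The condition we shall use is

$$\frac{S_k}{\log(1+H_k)}\longrightarrow\infty. \tag{6}$$

It implies $S_k\to\infty$. By (5),

$$\|x_n\|\le e^{-S_k/(2\kappa)}\|x_0\|\qquad\text{after round }k. \tag{7}$$

This settles the definite case. For singular $A$ we must also sum the steps.

By the maximality of $H_k$, the rounds $i\le k$ with $\beta_i\le1/(1+H_k)$ contain at most $H_k$ steps altogether. Each of these has $|\xi_n|\le2\|x_n\|$. They cut any run within the first $k$ rounds into at most $1+H_k$ runs of margin $1/(1+H_k)$. By (4), any run within the first $k$ rounds therefore satisfies

$$\sum|\xi_n|\le3(6\kappa)^R(1+H_k)^{R+1}\|x\|. \tag{8}$$

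Gather into group $j$ the finitely many rounds $k$ with $j\le S_k<j+1$. At the start of the group, (7) gives $\|x\|\le e^{-(j-1)/(2\kappa)}\|x_0\|$. For its last round, (6) gives $\log(1+H_k)=o(j)$. So by (8) the group contributes $O(e^{-j/(4\kappa)})\|x_0\|$ to $\sum|\xi_n|$. Hence $y_n$ converges, and its limit is a solution because $x_n\to0$.

This proves the first half of the following theorem. The second half is proved in section 4.

**Theorem 1.** *If (6) holds, then for every consistent positive semi-definite system and every starting vector, every admissible iteration has finite length and converges to a solution. The length remaining after round $k$ is $O(e^{-S_k/(4\kappa)})$.*

*Conversely, suppose all $L_k\ge4$ and (6) fails. Then there is a real consistent positive semi-definite system of order $4$ on which some admissible coordinate relaxation, with real factors, does not converge to a solution. If $S_k\to\infty$, it can be chosen so that $r_n\to0$ while $\|y_n\|\to\infty$.*

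Constant sequences give Kahan's theorem with its geometric rate. If merely $\inf\beta_k>0$, then $H_k$ is bounded and (6) reduces to $\sum\varepsilon_k=\infty$, whatever the lengths of the rounds. If $L_k=\infty$ and $\beta_k$ decreases to $0$, then (6) says that $S_k/\log(1/\beta_k)\to\infty$.

The converse in Theorem 1 concerns the whole class of iterations obeying given bounds. For ordinary successive over-relaxation we can decide each individual sequence of factors. Let sweep $k$ relax the coordinates in their natural order with one factor $\omega_k\in(0,2)$, and put

$$T_k=\sum_{i\le k}\omega_i(2-\omega_i),\qquad\Omega_k=\sum_{i\le k}\omega_i .$$

Estimate (7) applies with $\varepsilon_k=1-|\omega_k-1|\ge\omega_k(2-\omega_k)/2$. So sweep $k$ contributes at most $N\omega_ke^{-T_{k-1}/(4\kappa)}\|x_0\|$ to $\sum|\xi_n|$. If $T_k/\log(2+\Omega_k)\to\infty$, this is $O(\omega_k/(2+\Omega_k)^2)$, which is summable, and $x_n\to0$. This is the "if" part of the next theorem; the "only if" part is again in section 4.

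**Theorem 2.** *Cyclic successive over-relaxation with factors $\omega_k\in(0,2)$ converges to a solution, from every starting vector and for every consistent positive semi-definite system with positive diagonal, if and only if $T_k/\log(2+\Omega_k)\to\infty$.*

## 3.) Constants Independent of the Matrix

The number $\kappa$ can be arbitrarily large as $A$ varies. In this section we assume (K), put $\varepsilon=1-d$, and do without $\kappa$. The letter $C$ stands for positive constants that depend only on the scaled set $\{f_j\}$. For coordinate relaxation with unit diagonal they depend only on $N$.

Let $a_1\ge\dots\ge a_R=a$ be the positive eigenvalues of $A$, and let $\varphi=\max\|f_j\|$. Since $\sum f_jf_j^*$ is definite and $\sum f_j^*Af_j=M$, we have $a_1\le C$. Suppose first that the system is consistent. Take for $y$ the solution nearest $y_0$, and let $D=\|y-y_0\|$, which we may suppose positive.

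We use a theorem of Kirchheim, Kopecká and Müller (2011), also stated by Kopecká and Müller (2014):

> *Given $M$ subspaces $V_j$ of $\mathbb R^m$ and points $z,z'$ at distance $1$, there is a differentiable $\Phi:\mathbb R^m\to\mathbb R$ such that $\Phi(z')-\Phi(z)=1$, $\nabla\Phi(V_j)\subset V_j$ for every $j$, and $\nabla\Phi$ has a Lipschitz constant depending only on $M$ and $m$.*

Apply it in $\mathbb C^N=\mathbb R^{2N}$ to the subspaces $(A^{1/2}f_j)^\perp$ and the ends of a run, scaled so that $\|x'-x\|=1$. The point $x_n-\eta_np_n$ lies in $p_n^\perp$. Both $x_n$ and $x_{n+1}$ differ from it by vectors orthogonal to that subspace, of length at most $|\eta_n|$. Hence $|\Phi(x_{n+1})-\Phi(x_n)|\le C|\eta_n|^2$. Summing and undoing the scaling, we find that every run satisfies

$$\|x'-x\|^2\le C\sum|\eta_n|^2. \tag{9}$$

Let round $k$ now consist of the steps $kL\le n<(k+1)L$, for $k\ge0$. Write $E_k=\|x_{kL}\|^2$, and let $\ell_k$ be the sum of $\|y_{n+1}-y_n\|$ over the round. Within the round, $|q_n^*r_{kL}|\le|\eta_n|+\|x_n-x_{kL}\|$. These $q_n$ span the space, so (9) gives $\|r_{kL}\|^2\le C\sum|\eta_n|^2$. By (1) and Cauchy's inequality,

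$$E_k-E_{k+1}\ge\gamma\|r_{kL}\|^2,\qquad\ell_k^2\le\mu(E_k-E_{k+1}), \tag{10}$$

where $\gamma=\varepsilon/C$ and $\mu=4\varphi^2L/\varepsilon$. Put $g=\sqrt{\mu/\gamma}$, so that $1+4g\le C\sqrt L/\varepsilon$.

The next step is to show that each eigenvalue costs at most one factor $1+4g$. Precisely, if $D_0\ge\|y-y_0\|$ and $E_0\le2a_iD_0^2$, then

$$\sum_{l\ge k}\ell_l\le3(1+4g)^{R-i+1}D_0\,e^{-\gamma ak/4}. \tag{11}$$

Here $y$ may be any solution, and we may suppose $E_0>0$. Put $D_{k+1}=D_k+\ell_k$, so that $D_k\ge\|y-y_{kL}\|$. The numbers $\theta_k=E_k/(2D_k^2)$ do not increase, and $\theta_0\le a_i$. Let $\alpha_k$ be the least positive eigenvalue that is at least $\theta_k$.

The eigenvalues below $\alpha_k$ contribute at most $\theta_kD_k^2=E_k/2$ to $E_k$. Hence $\|r_{kL}\|^2\ge\alpha_kE_k/2$, and (10) yields

$$E_{k+1}\le(1-\gamma\alpha_k/2)E_k,\qquad\ell_k\le2g\sqrt{2/\alpha_k}\,\bigl(\sqrt{E_k}-\sqrt{E_{k+1}}\bigr). \tag{12}$$

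The second inequality telescopes, in the manner of Łojasiewicz (see Absil, Mahony and Andrews, 2005). A stretch of rounds with constant $\alpha$, beginning at $k$, has length at most $2g\sqrt{2E_k/\alpha_k}\le4gD_k$. So $D_k$ grows by a factor at most $1+4g$ during each of the at most $R-i+1$ stretches.

From $\theta_{k+1}\le\theta_k(1-\gamma\theta_k/2)$ we get $\theta_k\le2/(\gamma k)$. The last stretch, on which $\alpha_k=a$, therefore begins at some $k_*\le1+2/(\gamma a)$. For $k\ge k_*$, (12) bounds the remaining length by $4gD_{k_*}e^{-\gamma a(k-k_*)/4}$. For $k<k_*$ it is at most $\sup_lD_l$. Since (12) forces $\gamma a\le2$, we have $e^{\gamma ak_*/4}<3$, and (11) follows.

The largest eigenvalue costs less than the others. If $R=1$, then $|\eta_n|=\|x_n\|\le d^{\,n}\|x_0\|$, and the length after step $n$ is at most $Ce^{-\varepsilon n}D/\varepsilon$. If $R\ge2$ there are two cases.

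*Case 1:* $a_2\varphi^2\ge1/4$. Then (11) applies at once with $i=2$ and $D_0=CD$.

*Case 2:* $a_2\varphi^2<1/4$. Put $D(n)=D+\sum_{m<n}\|y_{m+1}-y_m\|$, and let $n_0$ be the first $n$ with $\|x_n\|^2\le2a_2D(n)^2$. For $n<n_0$, consider the parts of $x_n$ and $p_n$ orthogonal to the leading eigenvector. Their squared norms are less than $\|x_n\|^2/2$ and $1/4$ respectively. Hence

$$|\eta_n|\ge\frac{\sqrt3-1}{2\sqrt2}\|x_n\|\ge\tfrac14\|x_n\|,\qquad\|x_{n+1}\|^2\le(1-\varepsilon/16)\|x_n\|^2 .$$

For such $n$ we have $2aD^2<\|x_n\|^2\le a_1D^2e^{-\varepsilon n/16}$. Thus $n_0$ is finite and $\varepsilon an_0\le C$. Summing the geometric series gives $D(n_0)\le CD/\varepsilon$. Now restart the rounds at step $n_0$, and use (11) with $i=2$ and $D_0=D(n_0)$. The delay changes the exponential factor only by a constant.

In all cases, therefore,

$$\sum_{m\ge n}\|y_{m+1}-y_m\|\le K\,e^{-\varepsilon an/(CL)}D,\qquad K=C\,\varepsilon^{-R}L^{(R-1)/2}. \tag{13}$$

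Now let $c$ be arbitrary. The residuals obey $r_{n+1}=(I-(1+\delta_n)Aq_nq_n^*)r_n$; write $r_n=Q_nr_0$. The adjoint $Q_n^*$ performs the same steps on $Ay=0$, in reverse order and with conjugated factors. That reversed run extends to an iteration satisfying (K): put $q_m=q_{m+L}$ and $\delta_m=0$ for $m<0$. So (13) gives $\|Q_n\|\le1+K$.

Split $r_0$ into the least-squares residual and a vector in the range of $A$. The image of the latter under $Q_n$ tends to zero. Hence

$$\limsup_{n\to\infty}\|r_n\|\le(1+K)\min_y\|c-Ay\|. \tag{14}$$

We have proved the first half of the last theorem.

**Theorem 3.** *Assume (K), and let $A$ be positive semi-definite of rank $R$ with $f_j^*Af_j=1$. Then (13) holds for every consistent system and (14) for every $c$, with $C$ depending only on $\{f_j\}$.*

*Conversely, let $1\le R<N\le L$ and $0\le d<1$. Among coordinate relaxations satisfying (K), on real unit-diagonal positive semi-definite matrices of order $N$ and rank $R$, each of the ratios*

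$$\frac{\|y_\infty-y_0\|}{D}\quad\text{(consistent systems)},\qquad\frac{\limsup\|r_n\|}{\min_y\|c-Ay\|}\quad\text{(inconsistent systems)}$$

*can be at least $c_N(1-d)^{-R}L^{(R-1)/2}$, where $y_\infty=\lim y_n$ and $c_N>0$ depends only on $N$.*

So for $2\le R<N$ a bound on $L$, though unnecessary for convergence, is necessary for a constant independent of $A$. The best dependence of the constants on $N$ is left open, and no sharpness is claimed for $R=N$.

## 4.) Divergence and Large Drift

It remains to prove the three converses. One family of $4\times4$ matrices serves for Theorems 1 and 2. Theorem 3 needs a construction in $R$ stages.

### The converses of Theorems 1 and 2

Let $0<\nu\le1/2$ and $\rho=1-\nu$, and take

$$A=\begin{pmatrix}1&1&-\rho&-\rho\\1&1&-\rho&-\rho\\-\rho&-\rho&1&1\\-\rho&-\rho&1&1\end{pmatrix},\qquad c=\begin{pmatrix}1\\1\\0\\0\end{pmatrix},\qquad y_0=0 .$$

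The matrix is positive semi-definite of rank $2$, and the system is consistent. Every residual has the form $(u,u,v,v)^T$.

Each round will relax the pair of coordinates $1,2$ some number $m\ge1$ of times, and then the pair $3,4$ the same number of times, all with one real $\delta$. With $t=1-\delta^{2m}$, its effect is

$$u'=(1-t)u+\rho t(v+\rho tu),\qquad v'=(1-t)(v+\rho tu).$$

The inequalities $0\le\rho v\le u$ persist from round to round. Indeed,

$$u'-\rho v'=(1-t)u+(2t-1)\rho(v+\rho tu),$$

which is non-negative if $t\ge1/2$, and at least $2t^2u$ otherwise. Thus $u\ge(u+v)/3$ between rounds. Each half of a round multiplies $u+v$ by at least $1-\nu t\ge e^{-2\nu t}$. So after $k$ rounds, with parameters $t_1,\dots,t_k$,

$$u\ge\tfrac13\exp\bigl(-4\nu(t_1+\dots+t_k)\bigr). \tag{15}$$

The increments of the first coordinate during a round are $(1+\delta)\delta^{2l}u$ for $0\le l<m$. That coordinate therefore never decreases.

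For Theorem 2, take $m=1$ and $\delta=\omega_k-1$, so that $t_1+\dots+t_k=T_k$. If the condition fails, there is $B\ge1$ with $T_k\le B\log(2+\Omega_k)$ infinitely often. Choose $\nu=1/(16B)$. If $T_k$ is bounded, (15) keeps the residual away from zero. Otherwise $\Omega_k\to\infty$, and for infinitely many $k$ the first coordinate is at least $\frac13\Omega_k(2+\Omega_k)^{-1/4}$. It tends to infinity, and Theorem 2 is proved.

For Theorem 1, choose $B\ge1$ with $S_k\le B\log(1+H_k)$ infinitely often, and again let $\nu=1/(16B)$. Call round $k$ *ordinary* if $m=1$ and $\delta=\varepsilon_k-1$. Such a round is admissible and has $t_k\le2\varepsilon_k$. If $S_k$ is bounded, make all rounds ordinary, and (15) keeps the residual away from zero.

Otherwise $H_k\to\infty$. Among the indices just mentioned choose $k_1<k_2<\cdots$, with $k_0=0$, so that $h_j=H_{k_j}$ satisfies

$$h_j\ge e^{4j},\qquad1/h_j<\beta_i\quad\text{for all }i\le k_{j-1}.$$

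The rounds $i\le k_j$ with $\beta_i\le1/h_j$ all come after round $k_{j-1}$, and their $L_i$ sum to at least $h_j$. Since $\lfloor L_i/4\rfloor\ge L_i/8$, we can give some of them values $m_i\ge1$ with $4m_i\le L_i$ and $\sum m_i=\lceil h_j/8\rceil$. Use $\delta=1-1/h_j$ in these rounds; this is admissible. Let all rounds not selected for any $j$ be ordinary.

The rounds selected for $j$ have $\sum t_i\le2\lceil h_j/8\rceil/h_j\le1/2$. In particular $\delta^{2l}\ge1/2$ throughout them. Also $t_1+\dots+t_{k_j}\le2S_{k_j}+j/2$. By (15), the first coordinate after round $k_j$ is at least

$$\frac{h_j}{48}\,(1+h_j)^{-1/2}e^{-j},$$

which tends to infinity. Meanwhile $r_n\to0$ by (7). Theorem 1 is proved.

### The converse of Theorem 3

Number the coordinates $0,\dots,N-1$, with unit vectors $e_j$, and write $z(j)$ for a component of $z$. Put

$$\varepsilon=1-d,\qquad m=1+\lfloor(L-N)/2\rfloor,\qquad\sigma=4\varepsilon\sqrt{N/m}.$$

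Since $L\le2Nm$, we have $2\sigma\le12N\varepsilon/\sqrt L$. If $\sigma>1/3$, then $L$ and $1/\varepsilon$ are bounded in terms of $N$, and the assertion holds because both ratios are always at least $1$. So assume $\sigma\le1/3$.

For $1\le i\le R$ let $\mathcal W_i$ be the run which relaxes the pair $0,i$ exactly $m-1$ times, and then $0,1,\dots,N-1$ in order. Its steps on $0$ and $i$ are *fast*, with $\delta=d$. The others are *slow*, with $\delta=-d$. Every $\mathcal W_i$ has $N+2m-2\le\min(L,Nm)$ steps and ends with the same sweep of coordinates. Hence any succession of these runs satisfies (K). Define

$$V_i=\Bigl\{z\in\mathbb R^N:\ \sum_jz(j)=0,\quad z(j-1)=\sigma z(j)\ \text{ for }2\le j\le i\Bigr\}.$$

The first step is to describe an idealized iteration on the matrix $J$ of all ones. On a real matrix $A$ with positive diagonal, the run $\mathcal W_i$ adds $G_i(A)r$ to the iterate, where $r$ is the initial residual and $G_i(A)$ is continuous in $A$.

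Whether or not a system $Ay=b$ is consistent, each step lowers $y^TAy-2b^Ty$ by $(1-\delta_n^2)\eta_n^2$. Apply $\mathcal W_i$ to $Jy=b$ from $y=0$. The result $w=G_i(J)b$ satisfies

$$2b^Tw-w^TJw=(1-d^2)Q,\qquad Q=\sum\eta_n^2. \tag{16}$$

As $Q=0$ only when $b=0$, we have $b^TG_i(J)b>0$ for $b\ne0$. So for $A$ near $J$ the space is the direct sum of $V_i$ and $G_i(A)V_i^\perp$. The projection $\Pi_i(A)$ onto the first along the second is continuous in $A$. Put

$$z_0=e_1,\qquad z_i=\Pi_i(J)z_{i-1},\qquad X_i=|z_i(i)|.$$

The second step is to prove that $X_i=\max_{j\ge1}|z_i(j)|$ and

$$X_i\ge(N\varepsilon)^{-1}(2\sigma)^{-(i-1)}. \tag{17}$$

Repeating $\mathcal W_1$ on $Jy=0$ from $z_0$ converges by Theorem 1. The limit lies in $V_1$ and differs from $z_0$ by a vector in $G_1(J)V_1^\perp$, so it is $z_1$. The sum of the components starts at $1$. It is multiplied by $-d$ at a fast step and by $d$ at a slow one. So a slow component moves in all by at most $\varepsilon\sum d^{\,n}=1$. If step $n$ relaxes component $1$, it adds $(1+d)d^{\,n}$ to it, and the $k$-th such step has $n\le kN$. Thus

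$$z_1(1)\ge\frac1{1-d^N}\ge\max\Bigl(1,\frac1{N\varepsilon}\Bigr),$$

which settles $i=1$.

For $i\ge2$ write $w=z_i-z_{i-1}=G_i(J)b$ with $b\perp V_i$, and examine the run in (16). The sum of the components is $0$ at its start and again at its end, because $w\in V_1$. The steps may therefore be read cyclically.

A fast step on coordinate $j$, with residual $\eta$, leaves that sum equal to $b(j)+d\eta$. The next fast step, on the other fast coordinate $j'$, then has residual

$$\eta'=b(j')-b(j)-d\eta-\varepsilon\sum\eta_{\rm slow},$$

the sum being over the slow steps in between. Add these $2m$ equations, with sign $+$ when $j'=i$ and $-$ when $j'=0$. The result is $2m\,(b(i)-b(0))=\varepsilon\sum\pm\eta_n$, summed over all steps of the run. Hence

$$|b(i)-b(0)|\le\frac\varepsilon2\sqrt{NQ/m}. \tag{18}$$

Now we argue as in Céa's lemma for Galerkin methods. With $\tau=z_{i-1}(i-1)/\sigma-z_{i-1}(i)$, the vector $z_{i-1}+\tau(e_i-e_0)$ lies in $V_i$, and $|\tau|\le2X_{i-1}/\sigma$. Since $b\perp V_i$, (16) gives

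$$\frac{\varepsilon Q}2\le b^Tw=\tau\,(b(i)-b(0)).$$

By (18), $\sqrt Q\le|\tau|\sqrt{N/m}$. Each slow component is relaxed once, so it satisfies

$$|w(j)|\le\varepsilon\sqrt Q\le\sigma|\tau|/4\le X_{i-1}/2 .$$

The slow components of $z_i$ thus have modulus at most $3X_{i-1}/2$. Component $i-1$ is slow, and has modulus at least $X_{i-1}/2$. Because $z_i\in V_i$, we get $X_i\ge X_{i-1}/(2\sigma)\ge3X_{i-1}/2$. This completes the induction.

The third step is to realize all $R$ projections with one matrix. For $\lambda_j>0$ let

$$A_i=J+\sum_{j=2}^i\lambda_j(e_{j-1}-\sigma e_j)(e_{j-1}-\sigma e_j)^T .$$

This matrix is positive semi-definite of rank $i$, with null space $V_i$ and range $V_i^\perp$. When the $\lambda_j$ are small, repeating $\mathcal W_i$ on $A_iy=0$ from $z$ converges to $\Pi_i(A_i)z$, by the argument used for $z_1$.

We claim that, with arbitrarily small $\lambda_2,\dots,\lambda_i$, suitable numbers of repetitions of $\mathcal W_1,\dots,\mathcal W_i$ in turn, applied to $A_iy=0$, bring $z_0$ arbitrarily near $z_i$. This is clear for $i=1$. Given such a finite run for $i-1$, choose $\lambda_i$ so small that replacing $A_{i-1}$ by $A_i$ changes its outcome as little as we please. By the continuity of $\Pi_i$, repeating $\mathcal W_i$ afterwards leads to a limit as near $z_i$ as we please. This proves the claim.

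At stage $R$ repeat $\mathcal W_R$ for ever. Finally scale $A_R$ symmetrically to unit diagonal, which multiplies the iterates by a diagonal matrix arbitrarily near $I$. By (17) we obtain a system $Ay=0$ of rank $R$, and an iteration starting outside its null space, with

$$\|y_\infty\|\ge K_0\|y_0\|,\qquad K_0=\frac1{2N\varepsilon}\Bigl(\frac{\sqrt L}{12N\varepsilon}\Bigr)^{R-1}.$$

Since $D\le\|y_0\|$ and $D\le\|y_\infty-y_0\|$, the first ratio is at least $\max(K_0-1,1)\ge K_0/2$.

For the second ratio, let $T$ be the matrix of a long initial part of this iteration, made of whole runs $\mathcal W_i$. Take it so long that $(1+K)\|Ty_0-y_\infty\|\le\|y_\infty\|/2$. Repeating that part periodically satisfies (K), so (13) gives

$$\|T^ky_0-y_\infty\|\le\|y_\infty\|/2\qquad\text{for all }k\ge1.$$

Take $c=y_\infty/\|y_\infty\|$. This is a null vector of $A$, so $\min\|c-Ay\|=1$. Starting from zero, perform the steps of $T$ in reverse order, over and over. This also satisfies (K). The residual after $k$ repetitions is $(T^k)^Tc$, and its inner product with $y_0$ is at least $\|y_\infty\|/2$. Its norm is therefore at least $K_0/2$, and Theorem 3 is proved.
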